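\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\divv}{div}

\title{\bf Mean field system with bounded controls:\\ a direct variational proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent V.~Barbu derived solutions of the mean field game system on $(0,T)\times\Rd$, with a convex Lipschitz Hamiltonian, multivalued monotone couplings and an integrable initial density, from an optimal control problem for the Fokker--Planck equation. We give a short proof of his existence theorem, in a corrected form, without approximating the data or the problem. A minimax theorem selects the coupling terms at a minimizer, the Hamilton--Jacobi equation is solved once by contraction, and an explicit comparison control gives the feedback law. Besides Barbu's growth and integrability hypotheses, several of which are relaxed, we assume that the cost functional is proper. For global rather than local integrability of the costate and of its terminal value, we also impose one integrability condition on the Hamiltonian and one on the terminal coupling. The original proof uses such conditions tacitly, and we show that the statement is false if any one of the three is omitted.\smallskip\\
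{\bf Keywords:} mean field game, Fokker--Planck equation, optimal control, minimax theorem.\\
{\bf MSC Codes:} 49N80, 35Q89, 35Q84, 49K20.
\end{abstract}

\section{Introduction}\label{s1}

The subject of this note is the mean field game system
\begin{equation}\label{mfg}
\begin{aligned}
&\partial_t\rho-\nu\Delta\rho+\divv(u\rho)=0,\quad u\in H_q(t,x,\nabla p)&&\text{in }Q_T,\\
&\partial_tp+\nu\Delta p+H(t,x,\nabla p)\in F(t,x,\rho)&&\text{in }Q_T,\\
&\rho(0)=\rho_0,\quad -p(T)\in G(x,\rho(T))&&\text{in }\Rd,
\end{aligned}
\end{equation}
where $Q_T=(0,T)\times\Rd$ and $\nu>0$. The Hamiltonian $H(t,x,q)$ is convex and Lipschitz in $q$, with subdifferential $H_q$. The couplings $F=\partial_rg$ and $G=\partial_rg_0$ are the subdifferentials of functions $g(t,x,r)$ and $g_0(x,r)$ which are convex in $r$. All three subdifferentials may be multivalued. Such systems go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Each player of a large population steers a diffusion $dX_t=u\,dt+\sqrt{2\nu}\,dW_t$ and pays $L+F$ per unit time and $G$ at time $T$, where
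$$L(t,x,u)=\sup\{u\cdot q-H(t,x,q);\ q\in\Rd\}.$$
In equilibrium, $-p$ is the value function of a player and $\rho$ is the density of the population.

Lasry and Lions observed that \eqref{mfg} is formally the optimality system for the minimization of
\begin{equation}\label{J}
J(u)=\int_{Q_T}\big(L(t,x,u)\rho^u+g(t,x,\rho^u)\big)\,dtdx+\int_\Rd g_0(x,\rho^u(T))\,dx,
\end{equation}
where $\rho^u$ solves
\begin{equation}\label{FP}
\partial_t\rho-\nu\Delta\rho+\divv(u\rho)=0\ \text{ in }Q_T,\qquad\rho(0)=\rho_0.
\end{equation}
Weak solutions for local couplings were constructed by Porretta \cite{P} and, through convex duality, by Cardaliaguet, Graber, Porretta and Tonon \cite{CGPT}. Nondifferentiable Hamiltonians were studied by Osborne and Smears \cite{OS}. Barbu \cite{B} used \eqref{J} to treat the whole space, $\rho_0\in L^1$ and multivalued $H_q,F,G$ together, and Ani\c ta \cite{A} carried the control approach over to more general drift and diffusion coefficients.

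The main theorem of \cite{B}, Theorem 3.1 there, asserts that $J$ has a minimizer which gives a solution of \eqref{mfg}, with $p\in L^\alpha(0,T;W^{1,\alpha}(\Rd))$ for $1\le\alpha<\frac{d+2}{d+1}$. Its proof regularizes $g$, $g_0$ and $\rho_0$ and adds a penalty to $J$. It then needs a logarithmic estimate for the densities, compactness of the approximate couplings and costates, and the identification of the weak limit of each nonlinear term.

We prove the theorem without these approximations. Once a minimizer $u^*$ has been found by the direct method, there are three steps.
\begin{itemize}
\item[$1^\circ$] We vary $u^*$ only away from $t=0$. All densities are bounded there, so the couplings may be differentiated under the integral sign. The minimax theorem then gives one pair of selections of $F$ and $G$ which serves for all variations.
\item[$2^\circ$] With these selections as data, we solve the Hamilton--Jacobi equation by the contraction principle.
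\item[$3^\circ$] We compare $u^*$ with the control that switches at time $\delta$ to a selection of $H_q(\nabla p)$. This forces $u^*\in H_q(\nabla p)$ after time $\delta$.
\end{itemize}

The statement printed in \cite{B} needs a correction. Its hypotheses allow $J\equiv+\infty$, and they allow data which decay too slowly for $p$ to be integrable over $\Rd$; in both situations its conclusion can fail. We therefore assume that $J$ is proper. This alone gives all the conclusions of \cite[Theorem 3.1]{B}, except that $p$, $\nabla p$ and $p(T)$ are only locally integrable in $x$. Two decay conditions give the global integrability as well. None of these three conditions can be omitted (Proposition \ref{pex}). On the other hand, we do not need the assumptions $\rho_0>0$ and $\log\rho_0\in L^1_{\rm loc}$ of \cite{B}. The separate uniqueness theorem of \cite{B} is not considered here.

Several ingredients are borrowed. The convexity of $J$ in the variables $(\rho,u\rho)$ is the device of Benamou and Brenier \cite{BB}, and it is used in \cite{B} too. The closest argument to ours is that of Briani and Cardaliaguet \cite[Proposition 3.1]{BC}, who linearize smooth couplings on the torus at a minimizer and then solve the Hamilton--Jacobi equation with these couplings frozen. Variations which vanish near the initial time also occur, for another purpose, in \cite[Section 4.2]{BC}. A contraction argument for $\nabla p$ is applied to the approximate costates in \cite[Lemma 4.2]{B}. Girsanov's representation of $\rho^u$ and the choice of a subgradient by minimax are classical.

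\bigskip\noindent{\bf Notation.} We write $L^m=L^m(\Rd)$, with norm $|\cdot|_m$, and use the same symbols for spaces of vector fields. We set $Q_t=(0,t)\times\Rd$ and $Q_{s,t}=(s,t)\times\Rd$. The arguments $(t,x)$ and the Lebesgue measure are often omitted, $f^-=\max(-f,0)$, and $C$ is a constant which may change from line to line. The one-sided derivatives of $g$ in $r$ are $g'_\pm$, so that $F=[g'_-,g'_+]$, and similarly for $g_0$. For $1\le\alpha<\infty$ we use the Banach space
$$Y_\alpha=L^\alpha(Q_T)+L^\alpha(0,T;L^\infty),$$
whose second summand consists of the measurable $f$ on $Q_T$ with $\int_0^T|f(t)|_\infty^\alpha dt<\infty$. Its elements belong to $L^\alpha((0,T)\times B)$ for every ball $B$, and $L^\alpha(Q_T)\subset Y_\alpha\subset Y_1$.

We shall use three standard facts of convex analysis. The first is Fenchel's inequality
\begin{equation}\label{fenchel}
L(u)+H(q)-u\cdot q\ge0,\quad\text{with equality if and only if }u\in H_q(q).
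\end{equation}
Second, if $H$ is finite, measurable in $(t,x)$ and convex in $q$, and $z$ is measurable, then $H_q(t,x,z(t,x))$ has a measurable selection \cite[14.6 and 14.56]{RW}. The third is the minimax theorem \cite{F}: if $K$ is a convex set, $S$ is a compact convex subset of a Hausdorff topological vector space, and $\Phi:K\times S\to\R$ is convex in the first variable and affine and continuous in the second, then
\begin{equation}\label{minimax}
\max_S\,\inf_K\Phi=\inf_K\,\max_S\Phi.
\end{equation}

\section{The controlled Fokker--Planck equation}\label{s2}

Fix $a>0$ and let $\U$ be the set of Borel fields $u:Q_T\to\Rd$ with $|u|\le a$. By scaling, the heat kernel $E(t,x)=(4\pi\nu t)^{-d/2}e^{-|x|^2/4\nu t}$ satisfies
\begin{equation}\label{heat}
|E(t)|_m+t^{\frac12}|\nabla E(t)|_m=C_m\,t^{-\frac d2(1-\frac1m)},\quad1\le m\le\infty.
\end{equation}
In particular, $E,\nabla E\in L^\alpha(Q_T)$ for $1\le\alpha<\frac{d+2}{d+1}$. We denote convolution in $x$ by $*$ and set $(K\star f)(t)=\int_0^tK(t-s)*f(s)\,ds$. Since the Cauchy problem for the heat equation has at most one solution in $L^1(Q_T)$, a function $\rho\in L^1(Q_T)$ solves \eqref{FP} in the sense of distributions if and only if
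\begin{equation}\label{duh}
\rho=E*\rho_0-\nabla E\star(u\rho).
\end{equation}
The following lemma serves for both equations in \eqref{mfg}. In it, one of $z$ and $B(z)$ is a scalar and the other a vector.

\begin{lemma}\label{lfix}
Let $Z=L^\alpha(Q_T)$ or $Z=Y_\alpha$, where $1\le\alpha<\infty$. Let $B(t,x,z)$ be measurable in $(t,x)$ and $a$-Lipschitz in $z$, with $B(t,x,0)=0$. Then, for each $w\in Z$, the equation $z=w+\nabla E\star B(z)$ has exactly one solution in $Z$.
\end{lemma}

\begin{proof}
Young's inequality, applied to each summand if $Z=Y_\alpha$, gives
\begin{equation}\label{young}
\|K\star f\|_Z\le\|K\|_{L^1(Q_T)}\|f\|_Z.
\end{equation}
Also $e^{-\lambda t}(K\star f)=(e^{-\lambda t}K)\star(e^{-\lambda t}f)$. Hence, in the equivalent norm $\|e^{-\lambda t}z\|_Z$, the map $z\mapsto w+\nabla E\star B(z)$ has Lipschitz constant at most $a\|e^{-\lambda t}\nabla E\|_{L^1(Q_T)}$. This is less than $1$ for large $\lambda$.
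\end{proof}

\begin{proposition}\label{pfp}
Let $\rho_0\in L^1$, $\rho_0\ge0$, $\rho_0\not\equiv0$. For each $u\in\U$, equation \eqref{FP} has a unique solution $\rho^u\in L^1(Q_T)$. It belongs to $C([0,T];L^1)$ and, for $0<t\le T$,
\begin{equation}\label{bounds}
\rho^u(t)>0\text{ a.e.},\quad|\rho^u(t)|_1=|\rho_0|_1,\quad|\rho^u(t)|_m\le C_m\,t^{-\frac d2(1-\frac1m)}\quad(1\le m\le\infty),
\end{equation}
with $C_m$ independent of $u$. Moreover, $\rho^u(t)$ depends only on the restriction of $u$ to $Q_t$. If $u_n\in\U$ and $u_n\to u$ a.e., then $\rho^{u_n}(t)\to\rho^u(t)$ in $L^1$ for every $t$.
\end{proposition}

\begin{proof}
Uniqueness follows from Lemma \ref{lfix}. We may assume $|\rho_0|_1=1$. Let $X_t=X_0+\sqrt{2\nu}\,W_t$, where $X_0$ has density $\rho_0$ and $W$ is an independent Brownian motion, and put
$$M_t=\exp\Big(\int_0^tb_s\cdot dW_s-\frac12\int_0^t|b_s|^2ds\Big),\qquad b_s=\frac{u(s,X_s)}{\sqrt{2\nu}}.$$
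Since $b$ is bounded, $M$ is a positive martingale of mean one \cite[Section 3.5]{KS}. The same fact for $mb$ in place of $b$ gives
\begin{equation}\label{mom}
\EE[M_t^m\mid X_0]\le\exp\big(|m^2-m|\,a^2T/4\nu\big),\quad m\in\R.
\end{equation}
For $t>0$, $X_t$ has the positive density $E(t)*\rho_0$. So the probability measure $A\mapsto\EE[M_t1_A(X_t)]$ has an a.e.\ positive density $\rho(t)$, which we take jointly measurable and which depends only on $u|_{Q_t}$. For $\varphi\in C_0^\infty(\Rd)$ and $\psi(s)=E(t-s)*\varphi$, It\^o's formula for $M_s\psi(s,X_s)$ gives
$$\int_\Rd\varphi\rho(t)=\int_\Rd\psi(0)\rho_0+\int_{Q_t}\rho\,u\cdot\nabla\psi.$$
This is \eqref{duh} at time $t$. As $\nabla E\in L^1(Q_T)$ and $u\rho\in L^\infty(0,T;L^1)$, it implies $\rho\in C([0,T];L^1)$.

Let $1<m<\infty$ and $m'=\frac m{m-1}$. By H\"older's inequality and \eqref{mom},
$$\Big|\int_\Rd\varphi\rho(t)\Big|\le C\big(\EE|\varphi(X_t)|^{m'}\big)^{1/m'}\le C|E(t)|_\infty^{1/m'}|\varphi|_{m'},$$
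which is the bound in \eqref{bounds}. For $m=\infty$ we insert the bounds for $m=1$ and $m=2d$ into \eqref{duh} and obtain
$$|\rho(t)|_\infty\le Ct^{-\frac d2}+C\int_0^{t/2}(t-s)^{-\frac{d+1}2}ds+C\int_{t/2}^t(t-s)^{-\frac34}s^{\frac14-\frac d2}ds\le Ct^{-\frac d2}.$$

Finally, let $u_n\to u$ a.e., and let $b^n,M^n$ correspond to $u_n$. Since $X_s$ has a density, $\EE\int_0^T|b^n_s-b_s|^2ds\to0$. So $M^n_t\to M_t$ in probability and, by \eqref{mom}, in mean. It remains to note that $|\rho^{u_n}(t)-\rho^u(t)|_1\le\EE|M^n_t-M_t|$.
\end{proof}

We identify a control $u$ with the pair $(\rho^u,u\rho^u)$, and \emph{convex combinations of controls will always mean convex combinations of these pairs}. This makes sense. Indeed, if $(\rho,v)=\sum\lambda_i(\rho^{u_i},u_i\rho^{u_i})$ is a finite convex combination, then $u=v/\rho$ is at each point the average of the $u_i$ with weights $\lambda_i\rho^{u_i}/\rho$. Hence $u\in\U$, $\rho=\rho^u$ by \eqref{duh}, and
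\begin{equation}\label{conv}
L(u)\rho^u\le\sum\lambda_iL(u_i)\rho^{u_i}.
\end{equation}

\section{The main results}\label{s3}

We study the problem
\begin{equation}\label{P}
{\rm Min}\{J(u);\ u\in\U\}
\end{equation}
under the hypotheses below. The functions $H$, $g$, $g_0$ are real valued, measurable in $(t,x)$, and convex in $q\in\Rd$ or $r\in\R$.
\begin{itemize}
\item[(i)] $H$ is $a$-Lipschitz in $q$, and $h:=H(\cdot,\cdot,0)\in L^1(Q_T)+L^\infty(Q_T)$.
\item[(ii)] $m_\mu:=\sup_{|r|\le\mu}|g(\cdot,\cdot,r)|\in L^1(Q_T)$ for every $\mu>0$, and there are $N,C_0\ge1$ such that $r\,g'_+(t,x,r)\le C_0|g(t,x,r)|$ for $r\ge N$.
\item[(iii)] $g_0$ is bounded on $\Rd\times[-\mu,\mu]$ for every $\mu>0$.
\item[(iv)] $J$ is proper: the two integrals in \eqref{J} exist in $(-\infty,+\infty]$ for every $u\in\U$, and $J\not\equiv+\infty$.
\end{itemize}
By (i), $L\ge-h$, and $L=+\infty$ for $|u|>a$. So nothing is lost by minimizing over $\U$ instead of over all bounded fields. Two further conditions are needed only for integrability as $|x|\to\infty$.
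\begin{itemize}
\item[(v)] $h\in L^1(Q_T)$.
\item[(vi)] $|(g_0)'_\pm(x,r)|\le k(x)+Cr$ for $0<r\le1$, where $k\in L^1$.
\end{itemize}

\begin{theorem}\label{t1}
Let $\rho_0\in L^1$, $\rho_0\ge0$, $\rho_0\not\equiv0$, and assume {\rm(i)--(iv)}. Then problem \eqref{P} has a solution. For every solution $u^*$, with $\rho^*=\rho^{u^*}$, there are functions $\eta,\eta_0,p$ such that, for all $1\le\alpha<\frac{d+2}{d+1}$ and $1\le\beta<\frac{d+2}d$,
\begin{gather}
\rho^*\in C([0,T];L^1)\cap L^\beta(Q_T),\quad\rho^*>0\text{ a.e.},\quad|\rho^*(t)|_1=|\rho_0|_1\ \ (0\le t\le T),\label{c1}\\
\eta\in L^1(Q_T),\quad\eta\in F(t,x,\rho^*)\text{ a.e.\ in }Q_T,\label{c2}\\
\eta_0\in L^\infty,\quad\eta_0\in G(x,\rho^*(T))\text{ a.e.\ in }\Rd,\label{c3}\\
p,\nabla p\in Y_\alpha,\quad\partial_tp+\nu\Delta p+H(t,x,\nabla p)=\eta\text{ in }Q_T,\quad p(T)=-\eta_0,\label{c4}\\
u^*\in H_q(t,x,\nabla p)\text{ a.e.\ in }Q_T.\label{c5}
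\end{gather}
In particular, $(\rho^*,p)$ solves \eqref{mfg}. If {\rm(v)} and {\rm(vi)} hold as well, then
\begin{equation}\label{c6}
\eta_0\in L^1\cap L^\infty,\qquad p\in L^\alpha(0,T;W^{1,\alpha}(\Rd)).
\end{equation}
\end{theorem}

The backward problem in \eqref{c4} is meant in the sense of distributions, that is,
\begin{equation}\label{weak}
\int_{Q_T}\big(p(\nu\Delta\varphi-\partial_t\varphi)+(H(\nabla p)-\eta)\varphi\big)=\int_\Rd\eta_0\varphi(T),\quad\varphi\in C_0^\infty((0,T]\times\Rd).
\end{equation}

For comparison, the hypotheses of \cite[Theorem 3.1]{B} are, apart from measurability, convexity and lower semicontinuity, the following.
\begin{itemize}
\item[(B1)] $L=+\infty$ for $|u|>a$, $\ \sup_{|u|\le a}|L|\in L^2(Q_T)$, and $L(\cdot,\cdot,0)\in L^1(Q_T)\cap L^\infty(Q_T)$.
\item[(B2)] $m_\mu\in L^1(Q_T)$ for all $\mu$, $\ \limsup_{r\to\infty}rg'_+/|g|<\infty$ uniformly in $(t,x)$, and $g\ge\ell r$ with $\ell\in L^1(Q_T)$.
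\item[(B3)] $\ell_0r\le g_0\le C_1r^2+C_2$ with $\ell_0\in L^1\cap L^\infty$.
\item[(B4)] $\rho_0\in L^1$, $\rho_0>0$ a.e., $\log\rho_0\in L^1_{\rm loc}$, and $g(\cdot,\cdot,\rho_0)\in L^1(Q_T)$.
\end{itemize}
Under (B1), the conjugate $H$ of $L$ is $a$-Lipschitz and $h\in L^2(Q_T)$, so (i) holds. It also holds under the alternative hypothesis (i)$'$ of \cite{B}, which implies $-C\le H\le a|q|+C$. Clearly (B2) implies (ii) and (B3) implies (iii). The conclusions \eqref{c1}--\eqref{c6} contain all those of \cite[Theorem 3.1]{B}: the range of $\alpha$ is the same, and the ranges of exponents for $\rho^*$ and $\eta_0$ are at least as large. (The inclusion for $\eta_0$ is printed there with a stray minus sign; ours agrees with \eqref{mfg} and with \cite[Theorem 3.3]{B}.)

Conditions (iv)--(vi) are not listed in \cite{B}, but the proof given there relies on conditions of this kind. It takes $\inf J$ to be finite, deducing $J\not\equiv+\infty$ from a Jensen inequality which disregards the dependence of $g$ on $x$. It leaves $H(\cdot,\cdot,0)$ out of the estimates of its Lemma 4.2. And it bounds the $L^1$ norm of the terminal costate by that of the terminal density. These gaps cannot be filled.

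\begin{proposition}\label{pex}
Let $d=1$. For each of {\rm(iv), (v), (vi)} there are data which satisfy {\rm(B1)--(B4)} and the other two conditions, and for which no $u\in\U$ admits integrable selections $\eta\in F(\rho^u)$, $\eta_0\in G(\rho^u(T))$ together with a solution $p\in L^1(0,T;W^{1,1}(\R))$ of \eqref{weak}.
\end{proposition}

\begin{remark}\label{rproper}
Assume (i)--(iii) and $g_0(\cdot,0)\in L^1$. The latter can be arranged by subtracting $g_0(\cdot,0)$ from $g_0$, which does not change \eqref{mfg}. Then (iv) holds in each of the following cases.

(a) $\rho_0$ is bounded. The proof of Proposition \ref{pfp}, with $|E(t)*\rho_0|_\infty\le|\rho_0|_\infty$, then bounds all $\rho^u$ by one constant $\mu$. So the running cost is at least $-h\rho^u-m_\mu\in L^1(Q_T)$. It is integrable for a selection $u$ of $H_q(\cdot,\cdot,0)$, because then $L(u)=-h$.

(b) $h$ and $L(\cdot,\cdot,0)$ are bounded, and $-\kappa-Cr\le g\le\kappa+\Psi(r)$ for $r\ge0$, where $\kappa\in L^1(Q_T)$, $\Psi\ge0$ is convex and $\Psi(\rho_0)\in L^1$. Here the running cost is at least $-\kappa-C\rho^u$, and Jensen's inequality does give $J(0)<\infty$.
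\end{remark}

\section{Proof of Theorem \ref{t1}}\label{s4}

By Proposition \ref{pfp}, every $\rho^u$ satisfies \eqref{c1}, with a bound in $L^\beta(Q_T)$ independent of $u$. For each $\delta\in(0,T)$ there is also $\mu=\mu(\delta)$ such that $\rho^u(t)\le\mu$ for all $t\in[\delta,T]$ and $u\in\U$. By convexity and (ii), (iii), we have for every $\mu\ge0$
\begin{equation}\label{lip}
|g'_\pm(t,x,r)|\le2m_{\mu+1}(t,x),\qquad|(g_0)'_\pm(x,r)|\le C_\mu\qquad(|r|\le\mu).
\end{equation}
So the terminal cost, which by (iv) is finite for one control, is finite for all controls and is a Lipschitz function of $\rho^u(T)\in L^1$. We denote the running cost by
$$f_u=L(u)\rho^u+g(\rho^u).$$

We begin with the existence of a minimizer. The next lemma, proved by a gliding hump argument, says that negative cost cannot concentrate at $t=0$. It is immediate if, for instance, $L$ is bounded below and $g\ge0$.

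\begin{lemma}\label{lzero}
$\omega(\delta):=\sup_{u\in\U}\int_{Q_\delta}f_u^-$ tends to $0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Suppose that $\omega(\delta)>c>0$ for all $\delta$. Put $t_1=T$. Given $t_n$, choose $u_n$ with $\int_{Q_{t_n}}f_{u_n}^->c$. We claim that there is $t_{n+1}\in(0,t_n/2)$ such that
$$\int_{Q_{t_{n+1},t_n}}f_u^->c\quad\text{for every $u\in\U$ which equals $u_n$ on }Q_{t_{n+1},t_n}.$$
Otherwise there are $s_j\to0$ and controls $\tilde u_j$, equal to $u_n$ for $t>s_j$, with $\int_{Q_{s_j,t_n}}f^-_{\tilde u_j}\le c$; here we use that values after time $t_n$ do not affect this integral. By Proposition \ref{pfp}, $\rho^{\tilde u_j}\to\rho^{u_n}$ in $L^1(Q_T)$, hence a.e.\ along a subsequence. Fatou's lemma then contradicts the choice of $u_n$, and the claim follows. The control which equals $u_n$ on $Q_{t_{n+1},t_n}$ for every $n$ has $\int_{Q_T}f_u^-=\infty$, contrary to (iv).
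\end{proof}

Let $(u_n)$ be a minimizing sequence, let $\rho_n=\rho^{u_n}$, and fix $\beta\in(1,\frac{d+2}d)$. By \eqref{conv}, $J$ is convex. By Mazur's lemma we may therefore pass to convex combinations and assume that $(\rho_n,u_n\rho_n)\to(\rho^*,v)$ in $L^\beta(Q_T)$ and a.e. Since $|v|\le a\rho^*$, we have $v=u^*\rho^*$ with $u^*\in\U$. By \eqref{young} we can pass to the limit in \eqref{duh}, and Lemma \ref{lfix} gives $\rho^*=\rho^{u^*}$. Thus $\rho^*>0$ and $u_n\to u^*$ a.e. By Proposition \ref{pfp}, the terminal costs converge.

Write $|h|\le h_1+C$ with $h_1\in L^1(Q_T)$. On $Q_{\delta,T}$ we have $f_{u_n}+\mu h_1+m_\mu+C\rho_n\ge0$, and $\rho_n$ has the same integral as $\rho^*$. Since $L$ is lower semicontinuous in $u$, Fatou's lemma yields
$$\inf J=\lim J(u_n)\ge-\omega(\delta)+\int_{Q_{\delta,T}}f_{u^*}+\int_\Rd g_0(\rho^*(T)).$$
Letting $\delta\to0$, we see that $u^*$ is optimal.

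\medskip
From now on $u^*$ is any optimal control, so that $f_{u^*}\in L^1(Q_T)$. Let $\V$ be the set of $u\in\U$ such that, for some $\delta\in(0,T)$,
$$u=u^*\text{ on }Q_\delta,\qquad L(u)\rho^u\in L^1(Q_{\delta,T}).$$
Since $|g(\rho^u)|\le m_\mu$ on $Q_{\delta,T}$, the second requirement amounts to $J(u)<\infty$. Hence $\V$ is convex and contains $u^*$. For $u\in\V$, the difference $\sigma=\rho^u-\rho^*$ vanishes on $Q_\delta$, and so $\sigma(t)$ is bounded in $L^1\cap L^\infty$ for $0\le t\le T$.

\begin{lemma}\label{lmult}
There are $\eta$ and $\eta_0$ which satisfy \eqref{c2}, \eqref{c3} and, for all $u\in\V$,
\begin{equation}\label{vi}
\Phi(u;\eta,\eta_0):=\int_{Q_T}\big(L(u)\rho^u-L(u^*)\rho^*+\eta\sigma\big)+\int_\Rd\eta_0\sigma(T)\ge0.
\end{equation}
If {\rm(vi)} holds, then $\eta_0\in L^1$.
\end{lemma}

\begin{proof}
We first check that $g'_\pm(\rho^*)\in L^1(Q_T)$. On $\{\rho^*\le N\}$ this follows from \eqref{lip}. On $\{\rho^*>N\}$, the inequalities $g'_+(0)\ge-2m_1$, $L\ge-h$ and $\rho^*\ge1$ give
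$$-3m_1\rho^*\le g(\rho^*)\le(|f_{u^*}|+|h|)\rho^*,$$
and so, by (ii),
$$-2m_1\le g'_\pm(\rho^*)\le C_0(3m_1+|f_{u^*}|+|h|).$$
These bounds are integrable over $\{\rho^*>N\}$, because this set has finite measure. Next, $(g_0)'_\pm(\rho^*(T))$ is bounded by \eqref{lip}. Under (vi), its modulus is therefore at most $k+C\rho^*(T)\in L^1$.

Consequently, all the pairs
$$\eta=\theta g'_+(\rho^*)+(1-\theta)g'_-(\rho^*),\qquad\eta_0=\theta_0(g_0)'_+(\rho^*(T))+(1-\theta_0)(g_0)'_-(\rho^*(T)),$$
with measurable $\theta,\theta_0$ taking values in $[0,1]$, satisfy \eqref{c2} and \eqref{c3}. The parameters $(\theta,\theta_0)$ form a convex, weak$^*$ compact subset $S$ of $L^\infty(Q_T)\times L^\infty$. The function $\Phi$ is finite, it is affine and weak$^*$ continuous on $S$, and it is convex on $\V$ by \eqref{conv}. In view of \eqref{minimax}, it suffices to obtain \eqref{vi} with a pair that depends on $u$.

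Let $u\in\V$ and $0<\lambda<1$. The convex combination of $u^*$ and $u$ with weights $1-\lambda$ and $\lambda$ has the density $\rho^*+\lambda\sigma$. By the optimality of $u^*$ and \eqref{conv},
\begin{align*}
0\le{}&\int_{Q_{\delta,T}}\Big(L(u)\rho^u-L(u^*)\rho^*+\frac{g(\rho^*+\lambda\sigma)-g(\rho^*)}\lambda\Big)\\
&+\int_\Rd\frac{g_0(\rho^*(T)+\lambda\sigma(T))-g_0(\rho^*(T))}\lambda.
\end{align*}
By \eqref{lip}, the two quotients are dominated by $2\mu m_{\mu+1}$ and $C_\mu|\sigma(T)|$. Letting $\lambda\to0$ gives \eqref{vi} with $\theta=1_{\{\sigma>0\}}$ and $\theta_0=1_{\{\sigma(T)>0\}}$.
\end{proof}

\begin{lemma}\label{lhj}
Let $\eta\in L^1(Q_T)$ and $\eta_0\in L^\infty$. There is a function $p$ such that $p,\nabla p\in Y_\alpha$ for all $1\le\alpha<\frac{d+2}{d+1}$ and
\begin{equation}\label{mild}
p(t)=-E(T-t)*\eta_0+\int_t^TE(s-t)*\big(H(\nabla p)-\eta\big)(s)\,ds.
\end{equation}
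If $h\in L^1(Q_T)$ and $\eta_0\in L^1$, then $p,\nabla p\in L^\alpha(Q_T)$ for the same $\alpha$.
\end{lemma}

\begin{proof}
Put
$$w(t)=-E(T-t)*\eta_0+\int_t^TE(s-t)*(h-\eta)(s)\,ds.$$
Since $E,\nabla E\in L^\alpha(Q_T)$, integrable data contribute elements of $L^\alpha(Q_T)$ to $w$ and $\nabla w$. By \eqref{heat}, bounded data contribute functions of modulus at most $C(T-t)^{-1/2}$, and these lie in $L^\alpha(0,T;L^\infty)$ because $\alpha<2$. Thus $w,\nabla w\in Z$, where $Z=Y_\alpha$ in general and $Z=L^\alpha(Q_T)$ if $h$ and $\eta_0$ are integrable. Lemma \ref{lfix}, with time reversed, gives a solution $z\in Z$ of
$$z(t)=\nabla w(t)+\int_t^T\nabla E(s-t)*(H(z)-h)(s)\,ds.$$
By uniqueness in $Y_1$, it does not depend on the choice of $Z$. The function
$$p(t)=w(t)+\int_t^TE(s-t)*(H(z)-h)(s)\,ds$$
belongs to $Z$ by \eqref{young}. It satisfies $\nabla p=z$, and hence \eqref{mild}.
\end{proof}

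\noindent{\it End of the proof of Theorem \ref{t1}.} Take $\eta,\eta_0$ from Lemma \ref{lmult} and $p$ from Lemma \ref{lhj}. The Duhamel formula \eqref{mild} implies \eqref{weak}, so only \eqref{c5} remains to be proved.

Let $\bar u$ be a measurable selection of $H_q(\nabla p)$. Then $|\bar u|\le a$ and, by \eqref{fenchel}, $L(\bar u)=\bar u\cdot\nabla p-H(\nabla p)\in Y_1$. Fix $\delta\in(0,T)$ and let
$$u=u^*\text{ on }Q_\delta,\qquad u=\bar u\text{ on }Q_{\delta,T}.$$
The product of an element of $Y_1$ and an element of $L^\infty(0,T;L^1\cap L^\infty)$ is integrable. Hence $u\in\V$.

Put $j=u\rho^u-u^*\rho^*$, so that $\sigma=-\nabla E\star j$ by \eqref{duh}. We take the gradient of \eqref{mild}, multiply by $j$ and integrate. Since $\nabla E$ is odd in $x$, Fubini's theorem gives
$$\int_{Q_T}j\cdot\nabla p=-\int_\Rd\eta_0\sigma(T)+\int_{Q_T}\big(H(\nabla p)-\eta\big)\sigma.$$
The multiple integrals converge absolutely, because $\eta_0\in L^\infty$ and $H(\nabla p)-\eta\in Y_1$, while $j$, and therefore $|\nabla E|\star|j|$, is bounded in $L^1\cap L^\infty$ uniformly in $t$. Substituting this identity into \eqref{vi}, we obtain
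$$\int_{Q_{\delta,T}}\big(L(u^*)+H(\nabla p)-u^*\cdot\nabla p\big)\rho^*\le\int_{Q_{\delta,T}}\big(L(\bar u)+H(\nabla p)-\bar u\cdot\nabla p\big)\rho^u=0.$$
Since $\rho^*>0$, it follows from \eqref{fenchel} that $u^*\in H_q(\nabla p)$ a.e.\ in $Q_{\delta,T}$. As $\delta$ is arbitrary, \eqref{c5} holds.\hfill$\Box$

\section{Proof of Proposition \ref{pex}}\label{s5}

Let $d=T=a=1$, $\nu=\frac12$ and $\gamma(x)=e^{-|x|}$. We start from the data
$$H=|q|,\qquad g=\gamma(x)r^2,\qquad g_0=0,\qquad\rho_0=\gamma,$$
for which $L=0$ on $[-1,1]$ and (B1)--(B4), (v), (vi) hold, and we modify them in three ways. In the first two cases (iv) holds by Remark \ref{rproper}(a).

\medskip\noindent{\it Condition} (vi). Take $g_0=|r|$, which satisfies (B3) because $0\le|r|\le r^2+1$. For every control, $\rho^u(T)>0$ a.e. Hence $\eta_0\equiv1$, which lies in no $L^m$ with $m<\infty$.

\medskip\noindent{\it Condition} (v). Take $H=|q-\zeta(x)|$, where $\zeta(x)=(1+|x|)^{-1}$. Then $L=\zeta(x)u$ for $|u|\le1$, and (B1) holds because $\zeta\in L^2$. Suppose that \eqref{weak} holds with $p,\nabla p,\eta\in L^1(Q_T)$. Choose $\varphi=\psi(t)\chi(x/R)$, where $\psi\in C_0^\infty(0,1)$ and $\chi\in C_0^\infty(\R)$ are nonnegative, $\psi\not\equiv0$ and $\chi(0)=1$. Letting $R\to\infty$, we find by Fatou's lemma that $\psi|\nabla p-\zeta|\in L^1(Q_T)$. Hence $\zeta\in L^1$, which is false.

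\medskip\noindent{\it Condition} (iv). Take
$$\rho_0=\gamma+x^{-1/3}1_{(0,1)}(x),\qquad g=\kappa(t,x)r^2,\qquad\kappa=\gamma+t^{-4/3}1_{\{-\sqrt t<x<0\}}.$$
Both $\kappa$ and $\kappa\rho_0^2$ belong to $L^1(Q_T)$, so (B2) and (B4) hold. Let $u\in\U$, and let $X$ and $M$ be as in the proof of Proposition \ref{pfp}, with $X_0$ of density $\rho_0/|\rho_0|_1$. Put $A=\{-\sqrt t<X_t<0\}$. On the event $\{0<X_0<\sqrt t\}$ we have $\PP(A\mid X_0)\ge\PP(1<W_1<2)>0$. By the Cauchy--Schwarz inequality and \eqref{mom} with $m=-1$,
$$\PP(A\mid X_0)^2\le C\,\EE[M_t1_A\mid X_0].$$
Therefore, with $c>0$ independent of $t$,
$$\int_{-\sqrt t}^0\rho^u(t,x)\,dx\ge c\int_0^{\sqrt t}\rho_0\,dx\ge c\,t^{1/3}.$$
It follows that $\int_{Q_T}\kappa\rho^u\ge c\int_0^1t^{-1}dt=\infty$. So the only selection $\eta=2\kappa\rho^u$ of $F(\rho^u)$ is not integrable.\hfill$\Box$

\medskip
In the last example $J\equiv+\infty$, since $2\kappa\rho^u\le\kappa+\kappa(\rho^u)^2$. The choice $g=-\kappa r$ also satisfies (B2) and (B4), and it gives $J\equiv-\infty$ on $\U$. Thus neither half of (iv) follows from (B1)--(B4).

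\end{document}
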